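# Fuzzy order-sorted feature logic over arbitrary t-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-Sorted Feature (OSF) logic describes classes of objects by record-like terms over a lattice of sorts. Milanese and Pasi gave it a fuzzy semantics based on the minimum t-norm, computed the subsumption degree of two normal terms, and left other t-norms to future work. For every t-norm, we express the degree to which a normal term is subsumed by another term through two easily computed parameters. For every continuous t-norm, we determine the degree for all terms, normal or not, by means of optimal assignments. This yields a polynomial-time algorithm for finite ordinal sums of product and Łukasiewicz t-norms with rational data. In contrast, we construct a left-continuous t-norm for which the problem is coNP-hard. Finally, we characterize the t-norms for which normal terms always inherit greatest lower bounds from a fuzzy lattice of sorts. The continuous ones are those that agree with the minimum near 0.

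## 1. Introduction

Order-Sorted Feature (OSF) logic is the language of sorts, functional attributes and coreference behind the programming languages LOGIN and LIFE [1, 2]. Its terms describe classes of objects. For instance,

$$\psi_0=\mathit{movie}(\mathit{genre}\to \mathit{slasher},\ \mathit{directed\_by}\to Y:\mathit{director},\ \mathit{written\_by}\to Y)$$

describes the slasher movies written by their own director. The basic reasoning task is to decide whether one term is subsumed by another.

Milanese and Pasi [3] interpreted sorts and terms as fuzzy sets, so that subsumption becomes a matter of degree. Using the minimum t-norm, they proved that normal terms form a fuzzy lattice, that positive degree coincides with crisp subsumption, and that unification computes both greatest lower bounds (GLBs) and degrees. Their later work adds similarity relations [4], an implementation [5], and query rewriting with sort definitions [6]. To our knowledge, the study of other t-norms, proposed in the conclusion of [3], has not been carried out. This paper does so, and also treats terms that are not normal. We first describe the results informally.

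**Subsumption of normal terms.** Suppose that *slasher* is subsumed by *thriller* with degree 0.5, and *director* by *person* with degree 1. Let

$$\psi_1=\mathit{movie}(\mathit{genre}\to \mathit{thriller},\ \mathit{directed\_by}\to \mathit{person},\ \mathit{written\_by}\to \mathit{person}).$$

Under the minimum, $\psi_0$ is subsumed by $\psi_1$ with degree 0.5. For another t-norm $\otimes$, one might expect the degree to be the $\otimes$-product $W$ of the sort degrees involved. This is false, because the single constraint $Y:\mathit{director}$ has to justify $N=2$ constraints of $\psi_1$. We prove that, for every t-norm, the degree is

$$\sup\{\beta\mid \beta\otimes x\le W\otimes x^N\text{ for all }x\in[0,1]\},$$

provided that the subsumed term is normal and satisfies the coreferences of the other term (Theorem 5.1). In the example this is 0.25 for the Łukasiewicz t-norm and 0 for the product.

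**Subsumption of arbitrary terms.** As noted in [3], normalization can change the fuzzy denotation of a term. The conjunction of *horror* and *thriller* is subsumed by *thriller* with degree 1, while its normal form *slasher* is subsumed only with degree 0.5. Arbitrary terms therefore need their own treatment, even for the minimum.

Our main result, Theorem 5.3, gives the degree for all terms and every continuous t-norm. A bottleneck assignment selects at most one component of the t-norm, and optimal assignments within that component give the exact value. The resulting algorithm runs in polynomial time for finite ordinal sums of product and Łukasiewicz t-norms with rational data, including the minimum (Theorem 6.2). For a suitable left-continuous t-norm the problem is coNP-hard (Theorem 6.3).

General t-norms have been studied in neighbouring languages. In the fuzzy description logic $\mathcal{EL}$ with general inclusion axioms, positive subsumption is coNP-hard for continuous t-norms with zero divisors [7]. Fuzzy Datalog over arbitrary t-norms is tractable in data complexity [8], but there the degrees of the facts are given, whereas subsumption quantifies over all of them. The role of multiplicities and injective mappings under a non-idempotent conjunction is known from query containment over semirings [9]. Our tools are the decomposition of continuous t-norms [10, 11] and the classical duality for assignment problems [12].

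**Unification.** Theorem 6.1 determines exactly for which t-norms the lattice theorem of [3], and its equivalence between crisp and positive subsumption, remain true. Both fail for the product and Łukasiewicz t-norms.

**Structure of the paper.** Sections 2 and 3 give the syntax and semantics. Section 4 reduces subsumption to an inequality about a matrix, which Section 5 solves. Section 6 treats unification and complexity. Appendix A lists the symbols, Appendix B states the background results, and Appendices C–E contain the proofs.

## 2. Fuzzy OSF logic over a t-norm: syntax

Fix a t-norm $\otimes$. Powers $x^n$ are taken with respect to $\otimes$. An empty product is 1 and an empty maximum is 0.

**Definition 2.1 (Signature).** A *signature* consists of a set $\mathcal F$ of features, a finite lattice $(\mathcal S,\sqsubseteq)$ of sorts with meet $\sqcap$ and bounds $\bot\ne\top$, and a function ${\preceq}:\mathcal S^2\to[0,1]$ such that, for all sorts $s,s',s''$:

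1. ${\preceq}(s,s)={\preceq}(\bot,s)={\preceq}(s,\top)=1$;
2. ${\preceq}(s,s')\otimes{\preceq}(s',s'')\le{\preceq}(s,s'')$;
3. if ${\preceq}(s,s')>0$, then $s\sqsubseteq s'$.

The signature is *exact* if the converse of 3 also holds.

The signatures of [3] are the exact ones with $\otimes=\min$. As in [3], algorithms receive the signature as a directed acyclic graph (DAG) with $e$ edges weighted in $(0,1]$. The order $\sqsubseteq$ is reachability, and ${\preceq}(s,s')$ is the largest $\otimes$-product of the weights along a path from $s$ to $s'$.

**Definition 2.2 (OSF terms, after [2]).** A *simple term* has the form $X:s(f_1\to t_1,\dots,f_n\to t_n)$, where $n\ge0$, $X$ is a tag, $s$ is a sort, the $f_i$ are features and the $t_i$ are simple terms. A *term* is a conjunction $t_1\,\&\cdots\&\,t_r$ of $r\ge1$ simple terms with disjoint sets of tags.

An *occurrence* $o$ of a term is a node of the syntax tree of one of its conjuncts. It has a tag, a sort $s_o$, and an *address* $w_o\in\mathcal F^*$, the word that leads to it from the root.

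A simple term is *normal* if it does not contain $\bot$, the features leaving each occurrence are distinct, and each tag has at most one occurrence that is not a leaf of sort $\top$. We write $\Psi$ for the set of normal terms together with $X:\bot$.

We omit tags that occur only once, and abbreviate $Y:\top$ to $Y$. A *right congruence* is an equivalence $\approx$ on $\mathcal F^*$ such that $w\approx w'$ implies $wf\approx w'f$ for every feature $f$.

**Definition 2.3 (Consistency and compatibility).** Let $\approx_t$ be the least right congruence relating the addresses of any two occurrences of $t$ with the same tag. Let $M_t(w)$ be the meet of the sorts of the occurrences $o$ of $t$ with $w_o\approx_t w$, or $\top$ if there are none.

The term $t$ is *consistent* if $M_t(w)\ne\bot$ for all $w$. A term $t_1$ is *compatible* with $t_0$ if occurrences of $t_1$ with the same tag have $\approx_{t_0}$-equivalent addresses.

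**Lemma 2.4 (Computing the congruence).** *Let $t_0$ and $t_1$ have $m$ occurrences in total.*

1. *The restriction of $\approx_{t_0}$ to their addresses is computable in polynomial time.*
2. *If $t_0$ is normal, $O(m)$ table look-ups suffice. Moreover, each class of $\approx_{t_0}$ then contains the address of at most one occurrence of $t_0$ with a sort other than $\top$, and $t_0$ is consistent.*

## 3. Fuzzy OSF interpretations

The following definitions are those of [3], with $\otimes$ in place of the minimum.

**Definition 3.1 (Interpretation).** An *interpretation* $\mathcal I$ consists of a domain $\Delta$, a function $f^{\mathcal I}:\Delta\to\Delta$ for each feature, and a function $s^{\mathcal I}:\Delta\to[0,1]$ for each sort. For all $d\in\Delta$ and all sorts $s,s'$ we require:

1. $\top^{\mathcal I}(d)=1$ and $\bot^{\mathcal I}(d)=0$;
2. $s^{\mathcal I}(d)\otimes{\preceq}(s,s')\le s'^{\mathcal I}(d)$;
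3. if $s^{\mathcal I}(d)>0$ and $s'^{\mathcal I}(d)>0$, then $(s\sqcap s')^{\mathcal I}(d)>0$.

**Definition 3.2 (Denotation).** For $t=X:s(f_1\to t_1,\dots,f_n\to t_n)$ and an assignment $\alpha$ of elements to tags, let

$$[\![t]\!]^{\mathcal I,\alpha}(d)=\mathbf 1_{\{\alpha(X)\}}(d)\otimes s^{\mathcal I}(d)\otimes\bigotimes_i[\![t_i]\!]^{\mathcal I,\alpha}(f_i^{\mathcal I}(d)),\qquad [\![t]\!]^{\mathcal I}=\sup_\alpha[\![t]\!]^{\mathcal I,\alpha}.$$

A conjunction denotes the pointwise $\otimes$-product of the denotations of its conjuncts.

Write $w^{\mathcal I}(d)$ for the element reached from $d$ along the word $w$. Say that $d$ *realizes* $t$ if $w_o^{\mathcal I}(d)=w_{o'}^{\mathcal I}(d)$ whenever $o$ and $o'$ have the same tag. The kernel of $w\mapsto w^{\mathcal I}(d)$ is a right congruence, so $d$ realizes $t$ exactly when this kernel contains $\approx_t$.

An assignment contributes a nonzero value only if it sends the tag of each occurrence $o$ to $w_o^{\mathcal I}(d)$. Hence

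$$[\![t]\!]^{\mathcal I}(d)=\begin{cases}\bigotimes_o s_o^{\mathcal I}(w_o^{\mathcal I}(d))&\text{if $d$ realizes $t$,}\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 3.3 (Subsumption degree).** A number $\beta\in[0,1]$ is *admissible* for $(t_0,t_1)$ if $\beta\otimes[\![t_0]\!]^{\mathcal I}(d)\le[\![t_1]\!]^{\mathcal I}(d)$ for all $\mathcal I$ and $d$. The *subsumption degree* ${\preceq}(t_0,t_1)$ is the supremum of the admissible numbers.

If $\otimes$ is left-continuous, this supremum is itself admissible.

The *crisp* interpretations of [2] are the $\{0,1\}$-valued structures that satisfy condition 1 and $(s\sqcap s')^{\mathcal I}=\min(s^{\mathcal I},s'^{\mathcal I})$. They satisfy Definition 3.1 for every t-norm. We write $t_0\sqsubseteq t_1$ if $[\![t_0]\!]^{\mathcal I}\le[\![t_1]\!]^{\mathcal I}$ in every crisp interpretation, and $t_0\equiv t_1$ if this holds in both directions.

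## 4. Subsumption matrices

In [3], the degree can be read off a single canonical interpretation, in which the subsumed term has value 1. For a non-idempotent t-norm we need a family of such interpretations, with one parameter for each sort constraint.

**Definition 4.1 (Subsumption matrix).** Let $A$ and $B$ be the sets of occurrences of $t_0$ and $t_1$, respectively, whose sort is not $\top$. The *subsumption matrix* has rows $a\in A$, columns $b\in B$, and entries

$$R(a,b)=\begin{cases}{\preceq}(s_a,s_b)&\text{if }w_a\approx_{t_0}w_b,\\0&\text{otherwise.}\end{cases}$$

For $x\in[0,1]^A$ let

$$P(x)=\bigotimes_{a\in A}x_a,\qquad y_b(x)=\max_{a\in A}\,\bigl(x_a\otimes R(a,b)\bigr),\qquad Q(x)=\bigotimes_{b\in B}y_b(x).$$

**Theorem 4.2 (Semantic and matrix subsumption).** *For every t-norm and all terms $t_0,t_1$:*

1. *if $t_0$ is inconsistent, then ${\preceq}(t_0,t_1)=1$;*
2. *if $t_0$ is consistent and $t_1$ is not compatible with it, then ${\preceq}(t_0,t_1)=0$;*
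3. *otherwise, $\beta$ is admissible if and only if*

$$\beta\otimes P(x)\le Q(x)\quad\text{for all }x\in[0,1]^A.\tag{2}$$

In case 3, the degree is 1 if $B=\emptyset$, and 0 if $A=\emptyset\ne B$.

## 5. Fuzzy OSF subsumption

### 5.1. Normal terms and arbitrary t-norms

For an integer $N\ge1$ and $W\in[0,1]$, let

$$\theta_N(W)=\sup\{\beta\in[0,1]\mid\beta\otimes x\le W\otimes x^N\text{ for all }x\in[0,1]\}.$$

Taking $x=1$ shows that $\theta_N(W)\le W$. Equality holds if $N=1$ or $\otimes=\min$.

**Theorem 5.1 (Subsumption of a normal term).** *Let $\otimes$ be any t-norm, let $t_0$ be normal, and let $t_1$ be any term compatible with $t_0$. Put*

$$n_a=|\{b\in B\mid w_b\approx_{t_0}w_a\}|,\qquad N=\max\bigl(1,\max_{a\in A}n_a\bigr),\qquad W=\bigotimes_{b\in B}{\preceq}(M_{t_0}(w_b),s_b).$$

*Then ${\preceq}(t_0,t_1)=\theta_N(W)$.*

For $\otimes=\min$ and normal $t_1$, this is the equality of semantic and syntactic subsumption degrees proved in [3].

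### 5.2. Arbitrary terms and continuous t-norms

Let $\otimes$ be continuous. Its non-idempotent elements form disjoint open intervals $K=(p,q)$, called *components*. Each has a decreasing generator $g_K:[p,q]\to[0,L]$, where $L=\infty$ if $K$ is *strict* and $L=1$ if $K$ is *nilpotent* (Appendix B). Define

$$\kappa_K(z)=g_K\bigl(\max(p,\min(z,q))\bigr),\qquad r^+=\inf\{z\in[r,1]\mid z\otimes z\ne z\},$$

with $\inf\emptyset=1$.

**Definition 5.2 (Assignment values).** Assume that $A$ and $B$ are nonempty. Let

$$\gamma=\min_{b\in B}\max_{a\in A}R(a,b),\qquad \rho=\max_{\mu:B\to A\text{ injective}}\ \min_{b\in B}R(\mu(b),b),$$

so that $\rho=0$ if there is no injection.

For a component $K$, let $\delta_K(a,b)=\kappa_K(R(a,b))$. Let $\mathrm{Asg}_K(i,j)$ be the least value of $\sum_{b,l}\delta_K(\mu(b,l),b)$ over the maps $\mu:B\times\{1,\dots,i\}\to A$ that take each value at most $j$ times. It is $\infty$ if there is no such map. Finally, let

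$$c_K=\begin{cases}\mathrm{Asg}_K(1,1)&\text{if $K$ is strict,}\\[4pt] \min\Bigl(1,\ \displaystyle\min_{1\le i\le|A|,\ i\le j\le|B|}\frac{j-i+\mathrm{Asg}_K(i,j)}{j}\Bigr)&\text{if $K$ is nilpotent.}\end{cases}$$

**Theorem 5.3 (Subsumption of arbitrary terms).** *Let $\otimes$ be continuous, let $t_0$ be consistent, let $t_1$ be compatible with $t_0$, and let $A,B\neq\emptyset$. Then*

$${\preceq}(t_0,t_1)=\begin{cases}\min\bigl(\gamma,\ g_K^{-1}(c_K)\bigr)&\text{if }p\le\rho^+<q\text{ for a component }K=(p,q),\\ \min(\gamma,\rho^+)&\text{if there is no such component.}\end{cases}$$

Together with Theorem 4.2, this covers all pairs of terms. In particular, the degree in Theorem 5.3 is $\gamma$ for the minimum. For the product, it is the largest value of $\prod_bR(\mu(b),b)$ over the injections $\mu:B\to A$.

**Example 5.4 (A fractional assignment).** Let *horror* and *thriller* be incomparable sorts with meet *slasher*, both subsumed by *movie* with degree 1. Take

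$$t_0=\mathit{horror}\ \&\ \mathit{thriller},\qquad t_1=\mathit{horror}\ \&\ \mathit{thriller}\ \&\ \mathit{movie},\qquad R=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$

The degree is 1 for the minimum and 0 for the product. For the Łukasiewicz t-norm, the optimum is $(i,j)=(2,3)$ with $\mathrm{Asg}_K(2,3)=0$, and the degree is $2/3$. Here *movie* is justified half by *horror* and half by *thriller*. Mapping it to just one of them would give only $1/2$. ▷

**Corollary 5.5 (Explicit form of $\theta_N$).** *Let $\otimes$ be continuous and $N\ge2$. If $0^+$ is the left endpoint of a nilpotent component $K$, then*

$$\theta_N(W)=\min\Bigl(W,\ g_K^{-1}\Bigl(1-\frac{1-\kappa_K(W)}N\Bigr)\Bigr).$$

*Otherwise $\theta_N(W)=\min(W,0^+)$. In particular, $\theta_N(W)$ is $W/N$ for the Łukasiewicz t-norm and $0$ for the product.*

### 5.3. The subsumption ordering

**Proposition 5.6 (Fuzzy partial order).** *For every t-norm, ${\preceq}(t_0,t_1)>0$ implies $t_0\sqsubseteq t_1$, and $\equiv$-equivalent members of $\Psi$ have the same denotation in every interpretation. If $\otimes$ is left-continuous, then $\preceq$ is reflexive and $\otimes$-transitive on all terms.*

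Thus, for left-continuous t-norms, $\preceq$ is a fuzzy partial order on $\Psi$ modulo $\equiv$: positive degrees in both directions force equivalence.

## 6. Unification and complexity

Following [3], call $\chi\in\Psi$ a *lower bound* of $\psi_1,\psi_2\in\Psi$ if ${\preceq}(\chi,\psi_i)>0$ for $i=1,2$. A lower bound $\varphi$ is a *GLB* if ${\preceq}(\chi,\varphi)>0$ for every lower bound $\chi$. By [2], crisp unification computes a greatest lower bound of $\psi_1$ and $\psi_2$ in $(\Psi,\sqsubseteq)$. We call it their *crisp unifier*.

**Theorem 6.1 (Fuzzy OSF term lattices).** *For any t-norm, the following are equivalent.*

1. *The t-norm has no zero divisors, and some $\beta>0$ satisfies $\beta\otimes x\le x\otimes x$ for all $x$.*
2. *Over every exact signature and for all $\psi_0,\psi_1\in\Psi$, we have $\psi_0\sqsubseteq\psi_1$ if and only if ${\preceq}(\psi_0,\psi_1)>0$.*
3. *Over every exact signature, the crisp unifier of any two members of $\Psi$ is their GLB.*
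4. *Over every exact signature, any two members of $\Psi$ have a GLB.*

*A continuous t-norm satisfies these conditions exactly when it equals the minimum on $[0,\eta]^2$ for some $\eta>0$.*

For every t-norm, the conjunction $\psi_1\,\&\,\psi_2$ still represents the $\otimes$-intersection of two terms exactly. For continuous t-norms it can be compared with any other term by the following procedure.

**Algorithm 1 (Subsumption degree of $t_0$ and $t_1$ for a continuous t-norm).**

1. Compute $\approx_{t_0}$ on the addresses of both terms.
2. If $t_0$ is inconsistent, return 1. Otherwise, if $t_1$ is not compatible with $t_0$, return 0.
3. If $B=\emptyset$, return 1. Otherwise, if $A=\emptyset$, return 0.
4. Compute $R$, $\gamma$, $\rho$ and $\rho^+$.
5. If $p\le\rho^+<q$ for a component $K=(p,q)$, return $\min(\gamma,g_K^{-1}(c_K))$.
6. Return $\min(\gamma,\rho^+)$.

In parts 1 and 2 below, a *step* is a table look-up, a comparison, a real arithmetic operation or an evaluation of $\otimes$.

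**Theorem 6.2 (Correctness and complexity).** *Let $t_0$ and $t_1$ have $m$ occurrences in total.*

1. *For any t-norm, suppose that $t_0$ is normal and contains $k$ distinct sorts other than $\top$. Then compatibility, $N$ and $W$ are computable in $O(m+k(|\mathcal S|+e))$ steps.*
2. *For any continuous t-norm, Algorithm 1 returns ${\preceq}(t_0,t_1)$. Apart from one determination of $\rho^+$ and its component, it uses polynomially many steps and evaluations of $g_K$ and $g_K^{-1}$.*
3. *Suppose that $\otimes$ is a finite, possibly empty, ordinal sum of product and Łukasiewicz t-norms with rational endpoints, and that the weights are rational. Then the degree is rational and is computable exactly in polynomial time.*

For comparison, the bound in [3] for computing the degree has the number of tags, which is at least $k$, in place of $k$.

**Theorem 6.3 (Hardness without continuity).** *There is a left-continuous t-norm, computable in polynomial time on rationals, for which the following problem is coNP-hard. Given an exact signature with rational weights, terms $t_0,t_1$ and a rational $\beta$, decide whether ${\preceq}(t_0,t_1)\ge\beta$. Hardness holds for simple, non-normal terms with one feature and no repeated tags.*

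## 7. Conclusion

The subsumption theorem of [3] extends to every t-norm once the reuse of constraints is counted. For continuous t-norms it extends further to all terms, with optimal assignments replacing the mapping between tags. The lattice theorem extends only to the t-norms of Theorem 6.1.

We have not classified the discontinuous t-norms for which arbitrary terms remain tractable. Negation, disjunction and sort definitions are also outside the scope of these results.

## Appendix A. Table of symbols

| Symbol | Meaning |
|---|---|
| $\sqsubseteq$, $\preceq$ | Crisp subsumption, subsumption degree |
| $s_o$, $w_o$ | Sort and address of an occurrence |
| $\approx_t$, $M_t$ | Congruence of $t$, meet of the sorts in a class |
| $A$, $B$, $R$ | Rows, columns and entries of the subsumption matrix |
| $\gamma$, $\rho$ | Least column maximum, bottleneck assignment value |
| $g_K$, $\kappa_K$, $c_K$ | Generator of $K$, its extension to $[0,1]$, optimal cost in $K$ |
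| $r^+$ | Infimum of the non-idempotent elements of $[r,1]$ |

## Appendix B. T-norms and assignments: definitions and background

A *t-norm* is a commutative, associative, monotone operation on $[0,1]$ with unit 1. It has *zero divisors* if $x\otimes y=0$ for some $x,y>0$. The Łukasiewicz t-norm is $\max(0,x+y-1)$.

**Fact B.1 (Continuous t-norms [10, 11]).** The non-idempotent elements of a continuous t-norm form a disjoint union of open intervals $K=(p,q)$. For each $K$ there is a decreasing bijection $g_K:[p,q]\to[0,L]$, with $L\in\{1,\infty\}$, such that

$$x\otimes y=g_K^{-1}\bigl(\min(L,\ g_K(x)+g_K(y))\bigr)\qquad(x,y\in[p,q]).$$

If $x$ and $y$ lie in no common $[p,q]$, then $x\otimes y=\min(x,y)$.

In an *ordinal sum of product and Łukasiewicz t-norms*, each generator is $-\log\frac{z-p}{q-p}$ or $\frac{q-z}{q-p}$.

The map $\kappa_K:[0,1]\to[0,L]$ is non-increasing and onto, and

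$$\kappa_K(x\otimes y)=\min\bigl(L,\ \kappa_K(x)+\kappa_K(y)\bigr)\qquad(x,y\in[0,1]).\tag{3}$$

To check this, let $x\le y$. If $x<p$, both sides equal $L$. If $x\ge q$, both equal 0. If $p\le x\le q\le y$, then $x\otimes y=x$ and $\kappa_K(y)=0$. The remaining case is Fact B.1.

**Fact B.2 (Linear programs and assignments [12]).**

1. A feasible linear maximization problem has the same value as its dual. The value is $\infty$ if the dual is infeasible.
2. The polytope of nonnegative matrices with prescribed integer column sums, integer upper bounds on the row sums, and prescribed zero entries has integer vertices.
3. A minimum-cost matching covering one side of a bipartite graph can be found, or shown not to exist, with polynomially many additions, subtractions and comparisons. With successive shortest augmenting paths computed by Bellman–Ford, every intermediate number is a signed sum of polynomially many costs.

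## Appendix C. Proofs for Sections 2 and 4: Syntax and subsumption matrices

**Proof of Lemma 2.4.** Call a rooted graph with feature-labelled edges *deterministic* if no node has two successors under the same feature. Complete such a graph by attaching a fresh infinite tree at every missing edge. The relation "$w$ and $w'$ lead from the root to the same node" is then a right congruence.

1. Take the syntax trees of both terms. Merge all roots, and merge the occurrences of $t_0$ that have the same tag. Then, while some node has two successors under one feature, merge these successors. There are fewer than $m$ merges.

   By induction, merged occurrences have $\approx_{t_0}$-equivalent addresses. Conversely, the final graph is deterministic, and each $w_o$ leads to the node of $o$. Its right congruence contains the generators of $\approx_{t_0}$, and hence all of $\approx_{t_0}$. So two occurrences are merged exactly when their addresses are equivalent.

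2. If $t_0$ is normal, merging its occurrences with equal tags already gives a deterministic graph. Thus occurrences of $t_0$ with equivalent addresses have the same tag. At most one of them has a sort other than $\top$, and that sort is not $\bot$. The final graph of part 1 is obtained by tracing $t_1$ through this graph and creating a node whenever an edge is missing. This takes $O(m)$ look-ups. ∎

**Proof of Theorem 4.2.** Write $\approx$ and $M$ for $\approx_{t_0}$ and $M_{t_0}$.

*Part 1.* Suppose that $[\![t_0]\!]^{\mathcal I}(d)>0$. Then $d$ realizes $t_0$, and all factors in (1) are positive. By Definition 3.1(3), $M(w)^{\mathcal I}(w^{\mathcal I}(d))>0$ for every $w$, so $t_0$ is consistent. An inconsistent term therefore has denotation 0 everywhere.

*Sufficiency in part 3.* Assume (2), and let $[\![t_0]\!]^{\mathcal I}(d)>0$. Then $d$ realizes $t_0$, and by compatibility it realizes $t_1$. Put $x_a=s_a^{\mathcal I}(w_a^{\mathcal I}(d))$, so that $[\![t_0]\!]^{\mathcal I}(d)=P(x)$. Definition 3.1(2) gives $s_b^{\mathcal I}(w_b^{\mathcal I}(d))\ge y_b(x)$ for each $b$. Hence $[\![t_1]\!]^{\mathcal I}(d)\ge Q(x)\ge\beta\otimes P(x)$.

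*Canonical interpretations.* Let $t_0$ be consistent, $x\in[0,1]^A$ and $\varepsilon\in(0,1]$. Define $\mathcal J=\mathcal J(x,\varepsilon)$ on $\mathcal F^*/{\approx}$ by $f^{\mathcal J}([w])=[wf]$, by $\top^{\mathcal J}=1$, and, for $s\ne\top$, by

$$s^{\mathcal J}([w])=\max\Bigl(\varepsilon\cdot\mathbf 1[M(w)\sqsubseteq s],\ \max_{a\in A,\ w_a\approx w}\bigl(x_a\otimes{\preceq}(s_a,s)\bigr)\Bigr).$$

If a term of the inner maximum is positive, then $M(w)\sqsubseteq s_a\sqsubseteq s$. Thus $s^{\mathcal J}([w])>0$ exactly when $M(w)\sqsubseteq s$. This gives conditions 1 and 3 of Definition 3.1.

For condition 2, we may assume that ${\preceq}(s,s')>0$ and $s'\ne\top$. Then $s\sqsubseteq s'$ and $s\ne\top$. Each term of the maximum for $s$, multiplied by ${\preceq}(s,s')$, is at most the corresponding term for $s'$. For the first term this follows from $s\sqsubseteq s'$, and for the others from transitivity. So $\mathcal J$ is an interpretation.

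Let $d_0$ be the class of the empty word. It realizes $t_0$, and $[\![t_0]\!]^{\mathcal J}(d_0)\ge P(x)$. It realizes $t_1$ exactly when $t_1$ is compatible with $t_0$.

*Part 2.* Take all $x_a=1$. At $d_0$ the two terms have values 1 and 0, so only $\beta=0$ is admissible.

*Necessity in part 3.* Let $\beta$ be admissible and fix $x$. For every $\varepsilon\in(0,1]$,

$$\beta\otimes P(x)\le[\![t_1]\!]^{\mathcal J(x,\varepsilon)}(d_0)\le\bigotimes_{b\in B}\max(\varepsilon,y_b(x)).$$

If all $y_b(x)$ are positive, the right side equals $Q(x)$ for small $\varepsilon$. Otherwise it is at most $\varepsilon$ for every $\varepsilon$, so the left side is 0. In both cases (2) holds. ∎

## Appendix D. Proofs for Section 5: Fuzzy OSF subsumption

**Proof of Theorem 5.1.** If $B=\emptyset$, both sides equal 1. Assume $B\ne\emptyset$. By Lemma 2.4, each $b$ has at most one $a\in A$ with $w_a\approx_{t_0}w_b$.

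If some $b$ has none, then $Q=0$. Also $W=0$, since ${\preceq}(\top,s_b)=0$. Both sides then equal 0.

Otherwise,

$$Q(x)=W\otimes\bigotimes_{a\in A}x_a^{n_a}\ \ge\ W\otimes P(x)^N.$$

So every $\beta$ in the set defining $\theta_N(W)$ satisfies (2). Conversely, choose $a$ with $n_a=N$ and set all other coordinates to 1. Then (2) becomes $\beta\otimes x_a\le W\otimes x_a^N$. The two sets of values $\beta$ coincide, and Theorem 4.2 applies. ∎

The next lemma identifies the contribution of one component.

**Lemma D.1 (Duality in a component).** *Let $A,B\neq\emptyset$, fix a component $K$, and put $F(u)=\sum_b\min_a(u_a+\delta_K(a,b))$. Then $c_K$ is the least $c\in[0,L]$ such that*

$$\min(L,F(u))\le c+\sum_au_a\quad\text{for all }u\in[0,L]^A.\tag{4}$$

*Moreover, $c_K>0$ if and only if $q>\rho$, where $K=(p,q)$.*

*Proof.* Write $\delta=\delta_K$.

*Strict case.* Vectors with an infinite coordinate impose no condition. The least $c$ is therefore the value of the feasible program

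$$\max\ \sum_bv_b-\sum_au_a\quad\text{subject to}\quad u\ge0,\quad v_b-u_a\le\delta(a,b)\ \text{ whenever }\delta(a,b)<\infty.$$

Its dual minimizes $\sum\delta(a,b)\xi(a,b)$ over the matrices $\xi\ge0$ supported on pairs of finite cost, with column sums 1 and row sums at most 1. By Fact B.2, the value is $\mathrm{Asg}_K(1,1)$.

*Nilpotent case.* The least $c$ is the maximum of $\min(1,F(u))-\sum_au_a$. This expression is nonnegative at $u=0$ and negative if some $u_a>1$, so we may let $u$ range over all nonnegative vectors. We obtain the program

$$\max\ z-\sum_au_a\quad\text{subject to}\quad u\ge0,\quad z\le1,\quad z\le\sum_bv_b,\quad v_b-u_a\le\delta(a,b).$$

Its dual is

$$\min\ 1-\lambda+\sum_{a,b}\delta(a,b)\xi(a,b)\quad\text{subject to}\quad 0\le\lambda\le1,\quad \xi\ge0,\quad \sum_a\xi(a,b)=\lambda,\quad \sum_b\xi(a,b)\le1.\tag{5}$$

For $\lambda=0$ the value is 1. For fixed $\lambda=i/j$, Fact B.2(2) applied to $j\xi$ shows that the best value is $(j-i+\mathrm{Asg}_K(i,j))/j$. The case $\lambda=1$ is covered by $i=j=1$. It remains to show that every vertex $(\lambda,\xi)$ of (5) with $0<\lambda<1$ has $\lambda=i/j$ with $i\le|A|$ and $j\le|B|$.

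Let $H$ be the bipartite graph formed by the positive entries of $\xi$. Every column belongs to $H$. Call a row *slack* if its sum is less than 1.

Suppose that every connected component of $H$ contains a slack row. For each column, choose a path in $H$ from it to a slack row, and label the edges of the path $+1,-1,\dots,+1$. Let $\zeta$ be the sum of these labellings. Then $\zeta$ is supported on $H$, has all column sums 1, and has nonzero row sums only at slack rows. Both points $(\lambda\pm\varepsilon,\ \xi\pm\varepsilon\zeta)$ are feasible for small $\varepsilon>0$, which is impossible at a vertex.

So some connected component, with $i$ rows and $j$ columns, has no slack row. Summing its entries by rows and by columns gives $i=j\lambda$, as required.

*Positivity.* In both cases $c_K=0$ exactly when $\mathrm{Asg}_K(1,1)=0$, because value 0 in (5) forces $\lambda=1$. This means that some injection uses only entries at least $q$, that is, $\rho\ge q$. ∎

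**Proof of Theorem 5.3.** We first show that

$$\beta\text{ is admissible}\iff\beta\le\gamma\ \text{ and }\ \kappa_K(\beta)\ge c_K\text{ for every component }K.\tag{6}$$

Fix $K$ and put $u_a=\kappa_K(x_a)$. By (3),

$$\kappa_K(Q(x))=\min(L,F(u)),\qquad\kappa_K(\beta\otimes P(x))=\min\Bigl(L,\ \kappa_K(\beta)+\sum_au_a\Bigr).$$

Since $\kappa_K$ is onto, Lemma D.1 gives

$$\kappa_K(\beta)\ge c_K\iff\kappa_K(Q(x))\le\kappa_K(\beta\otimes P(x))\text{ for all }x.\tag{7}$$

If $\beta$ is admissible, then (2) gives the right side of (7) for every $K$. Taking all $x_a=1$ in (2) also gives $\beta\le\gamma$.

Conversely, assume the right side of (6), and suppose that $Q(x)<\beta\otimes P(x)$ for some $x$. If the open interval between these two numbers met a component $K$, we would have $\kappa_K(Q(x))>\kappa_K(\beta\otimes P(x))$, contradicting (7). So the interval contains an idempotent $z$. We have $\gamma\ge\beta\ge z$ and $x_a\ge z$ for all $a$. Hence $y_b(x)\ge z\otimes z=z$ for all $b$, and $Q(x)\ge z$. This contradiction proves (6).

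Call $K=(p,q)$ *active* if $q>\rho$. By Lemma D.1, inactive components impose no condition in (6). For an active $K$, put $d_K=g_K^{-1}(c_K)\in[p,q)$. The condition $\kappa_K(\beta)\ge c_K$ then says that $\beta\le d_K$. Therefore

$${\preceq}(t_0,t_1)=\min\bigl(\gamma,\ \inf\{d_K\mid K\text{ active}\}\bigr).$$

The active components are exactly those that meet $[\rho,1]$. There are three cases.

- If $p\le\rho^+<q$ for a component $K=(p,q)$, then $K$ is the lowest active component. The infimum is $d_K$.
- If no component is active, the infimum is $1=\rho^+$.
- Otherwise, every active component has its left endpoint above $\rho^+$, and these endpoints have infimum $\rho^+$. Below each active component there is then another one. Hence the right endpoints also have infimum $\rho^+$, and so do the numbers $d_K$. ∎

**Proof of Corollary 5.5.** The preceding proof computes the supremum of the solutions of (2) for any matrix with nonempty row and column sets. Apply it to the single row $(W,1,\dots,1)$ of length $N$. Then (2) is the inequality defining $\theta_N(W)$, and $\gamma=W$ and $\rho=0$.

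A component $K=(p,q)$ with $p\le0^+<q$ has $p=0^+$. If it is strict, then $c_K=\infty$ and $d_K=0^+$. If it is nilpotent, (5) minimizes $1-\lambda(1-\kappa_K(W))$ over $0\le\lambda\le1/N$. This gives the stated formula. If there is no such component, the value is $\min(W,0^+)$. ∎

**Proof of Proposition 5.6.** Let $\beta>0$ be admissible. If $t_0$ has value 1 at an element of a crisp interpretation, then $t_1$ has value at least $\beta$ there, and hence value 1. So $t_0\sqsubseteq t_1$.

For consistent $t_0$, the interpretation $\mathcal J(x,1)$ of Appendix C is crisp: $[w]$ belongs to $s$ exactly when $M_{t_0}(w)\sqsubseteq s$. The term $t_0$ has value 1 at $d_0$. Consequently,

$$t_0\sqsubseteq t_1\ \Longrightarrow\ t_1\text{ is compatible with }t_0\text{ and }M_{t_0}(w_b)\sqsubseteq s_b\text{ for all }b\in B.\tag{8}$$

In particular, no normal term is equivalent to $X:\bot$. By (8), equivalent normal terms have the same congruence and the same function $M$. By Lemma 2.4(2), the product in (1) for a normal term reduces to one factor $M(w)^{\mathcal I}(w^{\mathcal I}(d))$ for each class with $M(w)\ne\top$. The denotations therefore agree.

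Reflexivity is immediate. If $\beta$ is admissible for $(t_0,t_1)$ and $\beta'$ for $(t_1,t_2)$, then $\beta\otimes\beta'$ is admissible for $(t_0,t_2)$. For a left-continuous t-norm the degrees themselves are admissible, which gives transitivity. ∎

## Appendix E. Proofs for Section 6: Unification and complexity

**Proof of Theorem 6.1.**

*(1) implies (2).* One direction is Proposition 5.6. For the other, let $\psi_0\sqsubseteq\psi_1$. We may assume that $\psi_0$ is normal, since otherwise the degree is 1. By (8) and exactness, Theorem 5.1 applies and all factors of $W$ are positive.

Induction gives $\beta^{N-1}\otimes x\le x^N$ for all $x$. Hence $\theta_N(W)\ge W\otimes\beta^{N-1}$. This is positive because there are no zero divisors.

*(2) implies (3), and (3) implies (4).* Under (2), lower bounds and GLBs are those of $(\Psi,\sqsubseteq)$. The second implication is immediate.

*(4) implies (1).* Take the chain $\bot\sqsubset r\sqsubset s\sqsubset\top$, with ${\preceq}(r,s)=\omega>0$ and degree 1 for all other pairs in the order. Let

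$$\psi_1=\top(f\to s),\qquad\psi_2=\top(f'\to s),\qquad\psi=\top(f\to s,\ f'\to s).$$

The crisp unifier $\psi$ is a lower bound of $\psi_1$ and $\psi_2$. If $\varphi$ is a GLB, Proposition 5.6 gives $\psi\sqsubseteq\varphi$ and $\varphi\sqsubseteq\psi_i$ for $i=1,2$. Thus $\varphi\equiv\psi$, and the two have the same denotations. Every lower bound $\chi$ must therefore satisfy ${\preceq}(\chi,\psi)>0$.

If there are zero divisors, choose $\omega>0$ with $\omega\otimes\omega=0$, and let $\chi=\top(f\to r,\ f'\to r)$. Theorem 5.1 gives ${\preceq}(\chi,\psi_i)=\omega$ and ${\preceq}(\chi,\psi)=0$, a contradiction.

Next let $\chi=\top(f\to Y:s,\ f'\to Y)$. Then ${\preceq}(\chi,\psi_i)=1$ and ${\preceq}(\chi,\psi)=\theta_2(1)$. So $\theta_2(1)>0$, which is the second half of condition 1.

*The continuous case.* If $\otimes$ is the minimum on $[0,\eta]^2$, then $x\otimes y\ge\min(x,y,\eta)$ for all $x,y$. So condition 1 holds with $\beta=\eta$. If there is no such $\eta>0$, then $0^+=0$. Either 0 is the left endpoint of a nilpotent component, which produces zero divisors, or Corollary 5.5 gives $\theta_2(1)=0$. ∎

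**Proof of Theorem 6.2.** For a fixed sort $s$, all values ${\preceq}(s,s')$ are obtained in $O(|\mathcal S|+e)$ steps by one pass through the DAG in topological order. This is the method used in [3]. It is valid for every t-norm, since $\otimes$ distributes over finite maxima.

1. Lemma 2.4(2) gives compatibility, the counts $n_a$ and the sorts $M_{t_0}(w_b)$ in $O(m)$ steps. Group the factors of $W$ by their first argument. A factor with first argument $\top$ is 0, and the others require at most $k$ passes.

2. Correctness follows from Theorems 4.2 and 5.3. The congruence, the meets and $R$ take polynomially many steps. To find $\rho$, test for each entry $r$ whether the entries that are at least $r$ contain a matching covering $B$.

   The value $\mathrm{Asg}_K(i,j)$ is that of a minimum-cost matching problem with $i$ copies of each column and $j$ copies of each row. At most $|A||B|$ such problems are needed, each with at most $|A||B|$ vertices per side. Fact B.2(3) applies.

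3. Consider a $\otimes$-product along a path. If its least weight is idempotent, the product equals that weight. Otherwise it equals the $\otimes$-product of the weights in the component of the least one, which is a rescaled ordinary product or truncated sum. So all these numbers are rationals of polynomial length.

   The number $\rho^+$ and its component are found by comparisons with the endpoints. In a Łukasiewicz component all costs are rational, and Fact B.2(3) bounds the lengths of the intermediate numbers.

   In a product component, represent each finite cost $-\log r$ by the rational $r$. Signed sums become products of polynomially many rationals and their inverses, which can be computed and compared exactly. If the optimum is represented by $r$, then $g_K^{-1}(c_K)=p+(q-p)r$. If it is infinite, then $g_K^{-1}(c_K)=p$. ∎

**Proof of Theorem 6.3.** We add a midpoint to Chang's MV-chain [13], and extend its product to $[0,1]$ by rounding up, in the manner of Jenei and Montagna [14].

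*The t-norm.* For $n\ge0$ let $\tau_n=n/(2n+2)$ and $\sigma_n=1-\tau_n$. Let $C$ be the chain

$$0=\tau_0<\tau_1<\cdots<\tfrac12<\cdots<\sigma_1<\sigma_0=1.$$

Write $(z)_+=\max(z,0)$. Define a commutative operation on $C$ by

$$\sigma_n*\sigma_l=\sigma_{n+l},\qquad\sigma_n*\tau_l=\tau_{(l-n)_+},\qquad\sigma_n*\tfrac12=\tfrac12,\qquad x*y=0\ \text{ if }x,y\le\tfrac12.$$

It is monotone and has unit 1. It is also associative. A triple with two members at most $1/2$ has product 0 under either bracketing. The other cases follow from associativity of addition and from $((l-n)_+-n')_+=(l-n-n')_+$.

Let $\bar x$ be the least element of $C$ that is at least $x$, and put

$$x\otimes y=\min(x,\ y,\ \bar x*\bar y).$$

Since $\overline{x\otimes y}=\bar x*\bar y$, every bracketing gives

$$x_1\otimes\cdots\otimes x_n=\min(x_1,\dots,x_n,\ \bar x_1*\cdots*\bar x_n).\tag{9}$$

Thus $\otimes$ is a t-norm extending $*$. It is computable in polynomial time on rationals.

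The map $x\mapsto\bar x$ is constant on a left neighbourhood of each point of $(0,1]$ other than $1/2$. At $1/2$, we have $\tau_n*z\to\frac12*z$ for every $z\in C$. So $\otimes$ is left-continuous.

*The reduction.* It is NP-hard to decide whether a simple graph $(V,E)$ with $E\ne\emptyset$ has a clique of a given size $\ell\ge4$ [15]. Put $h=\binom\ell2$.

Take the sorts $\{\bot,s_0,r,r',\top\}\cup V\cup E$, with bounds $\bot$ and $\top$. The order is generated by $r\sqsubset r'$, by $s_0\sqsubset v$ for every vertex $v$, and by placing each vertex below its incident edges. This is a lattice, because two distinct edges share at most one vertex. Let ${\preceq}(r,r')=\tau_h$, and give degree 1 to all other pairs in the order. This is an exact signature.

With all tags distinct, let

$$t_0=r(f\to v\mid v\in V),\qquad t_1=r'(f\to\{v,v'\}\mid\{v,v'\}\in E),\qquad\beta=\tau_{\ell+1}.$$

The term $t_0$ is consistent, since the vertices have meet $s_0$, and $t_1$ is compatible with it. The variable for the root of $t_0$ occurs once on each side of (2), so it suffices to set it to 1. By Theorem 4.2 and left-continuity, ${\preceq}(t_0,t_1)\ge\beta$ if and only if

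$$\tau_{\ell+1}\otimes\bigotimes_{v\in V}x_v\ \le\ \tau_h\otimes\bigotimes_{\{v,v'\}\in E}\max(x_v,x_{v'})\quad\text{for all }x\in[0,1]^V.\tag{10}$$

We show that (10) holds exactly when there is no clique of size $\ell$.

Given such a clique, put $x_v=\sigma_1$ on it and $x_v=1$ elsewhere. The left side is $\tau_1>0$. The right side is $\tau_h*\sigma_h=0$, so (10) fails.

Now suppose that there is no such clique, and first let $x\in C^V$. The left side is 0 unless $x_v=\sigma_{u_v}$ for all $v$, with $n=\sum_vu_v\le\ell$. In that case the two sides are $\tau_{\ell+1-n}$ and $\tau_{(h-D)_+}$, where

$$D=\sum_{\{v,v'\}\in E}\min(u_v,u_{v'}).$$

We must show that $h-D\ge\ell+1-n$. For $i\ge1$ let $U_i=\{v\mid u_v\ge i\}$, and let $E(U_i)$ be the set of edges inside $U_i$. Then $\sum_i|U_i|=n$ and

$$D=\sum_i|E(U_i)|\le\sum_i\binom{|U_i|}2\le\binom n2.$$

- If $n=\ell$, equality throughout would make $U_1$ a clique of size $\ell$. So $h-D\ge1$.
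- If $n<\ell$, then $h-D\ge n+(n+1)+\cdots+(\ell-1)$. This sum has $\ell-n$ terms. At most one is 0 and the last is at least 3, so the sum is at least $\ell-n+1$.

Thus (10) holds on $C^V$.

For general $x$, expand both sides by (9). The left side is at most every $x_v$, and hence at most every $\max(x_v,x_{v'})$. It is also at most its value at $\bar x$. That value is at most the right side at $\bar x$, which is at most $\tau_h$. So the left side is below every term of the minimum that gives the right side, and (10) holds. ∎
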